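# The Price of Hermitian Symmetry: Synaptic Word Length in Multistate Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract—** The energy function of a complex-valued multistate memory requires Hermitian weights. This paper determines the worst-case cost of that requirement in synaptic precision, for networks without self-connections and for any fixed resolution factor $K\ge2$. Every set of patterns that a Hermitian network of $N$ neurons can make strictly stable can be stored with Hermitian Gaussian-integer weights of $(\varphi(K)/4+o(1))N^2\log_2N$ bits, where $\varphi$ is Euler's totient. This bound, including its constant, is attained as soon as the number of patterns may grow faster than $N$. The order $N^2\log N$ is already necessary at every fixed positive load. The same patterns need only $O(N\log N)$ bits per weight if symmetry is dropped. The case $K=2$ is the classical Hopfield memory.

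## I. INTRODUCTION

The multistate memory of Jankowski, Lozowski, and Zurada [1] extends the Hopfield network [2] to neurons whose states are $K$th roots of unity. Its convergence proof rests on the condition $w_{ij}=\bar w_{ji}$, and its weights are arbitrary complex numbers. Any implementation has a finite word length, so it is natural to ask how many digits such a memory can need.

The Hebb rule used in [1] produces short weights, and the effect of quantizing them has been studied in the binary case [3]. That rule, however, fails on many pattern sets which the architecture can store. Later designs solve systems of linear inequalities [4] or learn iteratively [5]. Experiments with binary networks have found no adverse effect from imposing symmetry during learning [6].

Worst-case precision is well understood for one binary neuron. Integer weights of about $\frac12N\log_2N$ bits suffice, by the determinant argument of Muroga, Toda, and Takasu [7]. Håstad [8] proved that this is sharp when the number of inputs is a power of two, and Alon and Vu [9] extended the result to all sizes. Podolskii [10] obtained weights $N^{\Omega(N^2)}$ for a single gate that receives all pairwise products of its inputs. In a memory, by contrast, each neuron sees only $N-1$ weights, and only the stored patterns impose conditions.

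The present work shows that symmetry makes the precision requirements of different neurons add up. Every weight belongs to two neurons, so the largest scale forced at one neuron can be made the smallest scale of the next. A linear number of patterns is enough to force such a chain through a positive fraction of all synapses. We know of no earlier lower bound of order $N^2\log N$ for pattern storage in this model, even for $K=2$.

Three ingredients come from earlier work. The upper bound follows the method of [7], combined with the norm inequality for algebraic integers. Lemma 1 adapts the triangular construction of [8], [9] to roots of unity. Its small coefficients come from Dirichlet's pigeonhole principle. The forcing of signs by stored patterns in Lemma 2, and the chain built from it, are the main new steps.

Throughout, logarithms are binary and
$$z=\exp(2\pi\mathrm i/K),\qquad z^{1/2}=\exp(\pi \mathrm i/K),\qquad Z=\{1,z,\dots,z^{K-1}\},\qquad \delta=z-1 .$$
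The activation function of [1] maps to $\sigma\in Z$ every input in the open sector
$$S(\sigma)=\{h:\ \mathrm{Re}[(\bar\sigma-\bar\tau)h]>0\ \text{ for all }\tau\in Z\setminus\{\sigma\}\}.\tag{1}$$
The sectors $S(1)$ and $S(z)$ meet along the ray through $z^{1/2}$. The function $\mathrm{Re}(\bar\delta h)$ vanishes on this ray, is negative on $S(1)$, and is positive on $S(z)$.

## II. WORD LENGTH OF A HERMITIAN MEMORY

Let $W=[w_{ij}]$ be a complex $N\times N$ matrix. All weight matrices in this paper have zero diagonal, since otherwise the identity matrix would store every pattern. The input of neuron $i$ in state $s\in Z^N$ is $h_i(s)=\sum_jw_{ij}s_j$. We say that $W$ *stores* $P\subset Z^N$ if
$$h_i(s)\in S(s_i)\qquad\text{for all }s\in P\text{ and all }i.\tag{2}$$
Inputs on sector boundaries, which need separate care in this model [11], are thereby excluded. Nothing is required of states outside $P$.

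A nonempty set $P$ is *storable* if some Hermitian matrix stores it. Its *word length* is the minimum of $\log\max_{i,j}|w_{ij}|$ over Hermitian matrices that store $P$ and have integer real and imaginary parts. Let $L_K(N,p)$ be the largest word length of a storable set of at most $p$ patterns.

**Theorem 1:** Fix $K\ge2$.

(a) For $N\ge4$ and every $p$,
$$L_K(N,p)\le\frac{\varphi(K)}4N^2\log(32N).$$
Every storable set is also stored by a Gaussian-integer matrix, not necessarily Hermitian, with
$$\log\max|w_{ij}|\le\frac{\varphi(K)}2(N+1)\log(32N).$$

(b) If $N\to\infty$ and $p/N\to\infty$, then
$$L_K(N,p)=\Big(\frac{\varphi(K)}4+o(1)\Big)N^2\log N.\tag{3}$$

(c) For every load $\alpha>0$ there is $c=c(\alpha,K)>0$ such that $L_K(N,\alpha N)\ge cN^2\log N$ for all large $N$.

The coefficient in (3) is not monotone in the resolution, as Table I shows.

**TABLE I. LEADING COEFFICIENT OF THE WORD LENGTH**

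| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 240 | 256 |
|---|---|---|---|---|---|---|---|---|---|
| $\varphi(K)/4$ | 1/4 | 1/2 | 1/2 | 1 | 1/2 | 3/2 | 1 | 16 | 32 |

In the proofs, $E$ denotes $\mathbb R$ for $K=2$ and $\mathbb C$ for $K\ge3$. We write $e=\dim_{\mathbb R}E$, and $d$ for the degree of the field $\mathbb Q(z+\bar z)$. Thus
$$ed=\varphi(K),\qquad d\le K/2 .$$

## III. SUFFICIENT WORD LENGTH

We prove Theorem 1(a). For $K\ge3$, write $w_{ij}=x_{ij}+y_{ij}z$ for $i<j$, with real $x_{ij},y_{ij}$. For $K=2$, replace $W$ by its real part. There are $n=eN(N-1)/2$ real unknowns. After scaling, condition (2) becomes the feasible system
$$2\,\mathrm{Re}[(\bar s_i-\bar\tau)h_i(s)]\ge1\qquad(s\in P,\ 1\le i\le N,\ \tau\in Z\setminus\{s_i\}).\tag{4}$$
Each inequality has at most $2(N-1)$ nonzero coefficients. Each coefficient has the form $(z^a+z^{-a})-(z^{a'}+z^{-a'})$. It is therefore an algebraic integer of $\mathbb Q(z+\bar z)$ whose conjugates have modulus at most four.

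A feasible system of linear inequalities has a solution obtained by turning a nonsingular square subsystem into equations and setting the other unknowns to zero. By Hadamard's inequality, the numerators in Cramer's rule, and all conjugates of the denominator, have modulus at most $(32N)^{n/2}$. The denominator has norm at least one in modulus, so its own modulus is at least $(32N)^{-n(d-1)/2}$. Hence (4) has a solution with all unknowns bounded by
$$U=(32N)^{nd/2}.$$

Multiply this solution by $4N$ and round the weights above the diagonal to the nearest Gaussian integers, keeping the matrix Hermitian. Rounding changes the left side of (4) by less than $4N$, so $P$ is still stored. The new weights have modulus at most $9NU$. Since $nd/2=\varphi(K)N(N-1)/4$, the first bound follows for $N\ge4$.

Without symmetry, each row is a separate system with $n=e(N-1)$ unknowns. The same argument then gives the second bound. ∎

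## IV. NECESSARY WORD LENGTH

The lower bounds follow from a statement about the dynamic range of arbitrary complex weights. Put
$$k_0=\lceil13+5\log K\rceil .$$

**Theorem 2:** Let $K\ge2$, $g\ge4$ and $m\ge k_0$ be integers, let $b=2^m$, and suppose that
$$N\ge gb+18K(b\log g+g).\tag{5}$$
There are a storable set $P$ of at most $6g^2b$ patterns and two positions $(i,j)$, $(i',j')$ such that every Hermitian matrix storing $P$ satisfies
$$\mathrm{Re}\,w_{ij}>0,\qquad \mathrm{Re}\,w_{i'j'}\ge\Gamma\,\mathrm{Re}\,w_{ij},\tag{6}$$
where
$$\log\Gamma=\frac{\varphi(K)}4(g-2)(g-3)\,b^2(m-2k_0).\tag{7}$$

The proof is given in the Appendix. For Gaussian-integer weights, (6) gives $\mathrm{Re}\,w_{ij}\ge1$, so the word length of $P$ is at least $\log\Gamma$.

To obtain Theorem 1(b), fix a large integer $G$. Choose the power of two $b$ with $N/(2G)<b\le N/G$, and put
$$g=\lfloor N/b\rfloor-\lceil19K\log(2G)\rceil .$$
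Then $4\le g<2G$, and (5) holds for large $N$. The number of patterns is at most $12GN$, which is eventually less than $p$. Moreover,
$$(g-3)b\ge N\Big(1-\frac{19K\log(2G)+5}{G}\Big),\qquad m\ge\log N-\log(2G).$$
Insert these estimates in (7), and let first $N$ and then $G$ tend to infinity. Together with part (a), this proves (3).

For Theorem 1(c), take $g=4$. Let $b$ be the largest power of two satisfying (5) and $96b\le\alpha N$. Then $b$ is at least a constant multiple of $N$, and (7) gives the claim. ∎

Theorem 2 also applies to analog storage. By (6), erasing a weight whose real part is at most $1/\Gamma$ times the largest weight can destroy the memory, and erasing just that real part always does.

There is a consequence for learning as well. Suppose a rule starts from zero, keeps the matrix Hermitian, and in each step adds to each weight at most $C$ terms $\pm z^a$. Suppose it stores $P$ after $\ell$ steps. Then $2\,\mathrm{Re}\,w_{ij}$ is a positive algebraic integer whose conjugates have modulus at most $2C\ell$, so it is at least $(2C\ell)^{1-d}$. Now (6) gives
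$$\ell\ge\frac{\Gamma^{1/d}}{2C}.$$
For fixed $K$ and $C$, such rules therefore need $2^{\Omega(N^2\log N)}$ steps on some storable sets at every positive load.

## V. CONCLUSIONS

The symmetry that provides the multistate memory with an energy function raises its worst-case word length from $O(N\log N)$ to order $N^2\log N$. This happens at every fixed positive load. When the load is unbounded, the leading coefficient is exactly $\varphi(K)/4$.

These are asymptotic statements about specially constructed patterns. They do not concern random patterns, and so are consistent with the experiments in [6]. The exact coefficient at a fixed load, and the order of $L_K(N,p)$ for $p=o(N)$, are not determined here.

## APPENDIX
## PROOF OF THEOREM 2

### A. An Amplifying Basis

**Lemma 1:** Let $m\ge k_0$ and $b=2^m$. There are vectors $v_0,\dots,v_{eb-1}$ and $v^*$, with entries in $Z-1=\{\sigma-1:\sigma\in Z\}$, such that $v_0,\dots,v_{eb-1}$ is a real basis of $E^b$ and
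$$v^*=Hv_0+\sum_{r\ge1}c_rv_r,\qquad H\ge2^{\varphi(K)b(m/2-k_0)}.\tag{8}$$

*Proof:* **Coordinates.** Index the entries of a vector by the subsets $x$ of $\Omega=\{0,\dots,m-1\}$. Define the invertible transform
$$\tilde v(A)=\sum_{x\subset A}(-1)^{|A\setminus x|}v(x).$$
If $v(x)$ depends only on $x\cap A$, then $\tilde v$ is supported on subsets of $A$. Introduce real coordinates by
$$\tilde v(A)=\sum_{j=1}^ev[A,j]\,\delta z^{j-1}.$$

For $K\ge3$ and $\theta=2\pi/K$, we have $z^a-1=\delta(1+z+\dots+z^{a-1})$ and
$$z^j=\frac{-\sin((j-1)\theta)+z\sin (j\theta)}{\sin\theta}.$$
Hence every vector with entries in $Z-1$ satisfies
$$|v[A,j]|\le K^22^{|A|}.\tag{9}$$
This is also immediate for $K=2$.

Order the sets by $\sum_{t\in A}2^t$, and the indices $(A,j)$ lexicographically. Call a set, and its indices, *large* if $|A|\ge k_0$. Consecutive large sets $A<A'$ satisfy
$$A\cap A'\ne\emptyset,\qquad |A'|\le|A|+1.\tag{10}$$
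For the first property, either the sets have the same maximum, or $A=\{0,\dots,t-1\}$ with $t=\max A'$. For the second, adding one to an integer raises its binary digit sum by at most one. Thus either $A'$ immediately follows $A$, or $|A'|=k_0$.

**Small coefficients.** For $k\ge k_0$, put $n_k=\lfloor2^{k-3}/K\rfloor\ge2^{k-4}/K$. The numbers $1$ and $z^a+z^{-a}$, $1\le a<d$, are linearly independent over $\mathbb Q$. Their combinations with coefficients in $\{0,\dots,n_k\}$ give $(n_k+1)^d$ distinct points in an interval of length at most $Kn_k$. Subtracting two neighboring points gives a real number $q_k$ with
$$q_k<0,\qquad|q_k|\le Kn_k^{1-d},\tag{11}$$
which is a sum of at most $Kn_k\le2^{k-3}$ terms $\pm z^a$. Each number $\pm\delta z^a$ is a difference of two elements of $Z-1$. Below we call such a number simply a *difference*.

**The basis.** For each index $r$ we construct a vector whose last nonzero coordinate is $r$. These vectors then form a basis.

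If $r=(A,j)$ is not large, or is the first large index, take
$$v(x)=(z^j-1)\mathbf 1[A\subset x].$$
Its transform is supported on $A$. Its coordinates there are $v[A,1]=1$ if $j=1$, and $v[A,1]=v[A,2]=1$ if $j=2$. The vector belonging to the first large index is $v_0$.

Now let $r=(A',j)$ be any other large index. Let $r^-$ be the preceding large index, and let $A$ be its set. We construct $v$, with $\tilde v$ supported on sets contained in $A$ or in $A'$, such that $r$ is its last nonzero coordinate and
$$v[r^-]=n_{|A|},\qquad v[r]=q_{|A'|}.\tag{12}$$

If $j=2$, then $A=A'$. Take $v$ to depend only on $x\cap A$. The value $\tilde v(A)$ can be any sum of at most $2^{|A|-1}$ differences, so it can be made equal to $\delta(n_{|A|}+q_{|A|}z)$.

If $j=1$, then $A<A'$ are consecutive large sets. Choose $t\in A\cap A'$ and $t'\in A'\setminus A$, and put
$$v(x)=\mathbf 1[t\notin x]\,F(x\cap A)+\mathbf 1[t,t'\in x]\,F'(x\cap A'),$$
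where $F,F'$ take values in $Z-1$. At most one term is nonzero, so $v$ has entries in $Z-1$. The transform has the required support.

Only the first term contributes to $\tilde v(A)$, which can be any sum of at most $2^{|A|-2}$ differences. Only the second contributes to $\tilde v(A')$, which can be any sum of at most $2^{|A'|-3}$ differences. We may therefore arrange
$$\tilde v(A)=n_{|A|}\delta z^{e-1},\qquad\tilde v(A')=q_{|A'|}\delta,$$
which gives (12).

**Growth.** Let $\sum_ru_rv[r]$ be the coefficient of $v_0$ in the expansion of $v$ in this basis. Then $u_r=0$ at indices that are not large, and $u_r=1$ at the first large index. We claim that at every later large index $r=(A',j)$,
$$u_r\ge\Big(\frac{2^{|A'|}}{64K^2}\Big)^du_{r^-}\ge128K^3u_{r^-}>0.\tag{13}$$

Consider the vector in (12). Its other nonzero coordinates at large indices precede $r^-$. By (9) and (10), they have modulus at most $K^22^{|A|+1}\le32K^3n_{|A|}$. By induction, the numbers $u$ at indices preceding $r^-$ are nonnegative and sum to at most $u_{r^-}/(64K^3)$. The coefficient of $v_0$ in this basis vector is zero, so
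$$|q_{|A'|}|\,u_r\ge\tfrac12n_{|A|}u_{r^-}.$$
Now use (11), together with $n_{|A|}\ge2^{|A'|-5}/K$ and $n_{|A'|}\ge2^{|A'|-4}/K$. This gives the first inequality in (13). The second follows from the choice of $k_0$.

Each factor in (13) is at least $2^{d(|A'|-k_0)}$, and the first large set has size $k_0$. Including the sets that are not large only lowers the sum of the exponents. Hence
$$\log u_{(\Omega,e)}\ge ed\sum_{A\subset\Omega}(|A|-k_0)=\varphi(K)\,b\,(m/2-k_0).$$
Finally take $v^*(x)=(z^e-1)\mathbf 1[x=\Omega]$. Its coefficient is $H=\sum_ju_{(\Omega,j)}\ge u_{(\Omega,e)}$. ∎

### B. Forcing Signs by Stored Patterns

The *core* of the network consists of blocks $B_1,\dots,B_g$, each of $b$ neurons, and of $g$ *terminal* neurons $\rho_1,\dots,\rho_g$. The neurons of $B_\beta$ are denoted $(\beta,x)$, $1\le x\le b$.

A *probe* is a triple $(T,f,\epsilon)$. Here $T$ is a nonempty subset of one block, $f$ is a state of the core equal to $1$ on $T$, and $\epsilon=\pm1$. We require that $T$, together with the neurons at which $f\ne1$, be contained in the union of two blocks and the terminals. For $i\in T$, put
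$$t_i(W)=\mathrm{Re}\Big[\bar\delta\sum_{j\in\text{core}}w_{ij}(f_j-1)\Big],\qquad J_i(W)=|\delta|^2\sum_{j\in T\setminus\{i\}}\mathrm{Re}\,w_{ij}.$$

**Lemma 2:** Let $W^\circ$ be a Hermitian matrix on the core, and consider a finite nonempty list of probes. Assume that for each probe there is $J\in\{0,-4\}$ such that
$$J_i(W^\circ)=J,\qquad\epsilon\,t_i(W^\circ)+2J=4\qquad(i\in T).\tag{14}$$
If (5) holds, there is a storable set in $Z^N$, with at most four patterns per probe, such that every matrix $W$ storing it satisfies
$$\epsilon\,t_i(W)+2J_i(W)>0\tag{15}$$
for every probe and every $i\in T$.

*Proof:* We first construct a Hermitian matrix, extending $W^\circ$, that will store the patterns.

**Switches.** A *switch* is a pair of additional neurons coupled by a large positive weight $\Lambda_2$. In every pattern, both are in state $1$ (off) or both are in state $z$ (on). We say that a switch *supplies* $y_l$ to core neuron $l$ if the weight from its first neuron to $l$ is $y_l/\delta$. Its second neuron has no other connections.

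The neurons outside the core and the switches form a reference group. They are coupled pairwise by $\Lambda_2$ and are always in state $1$. Choose the weights from one reference neuron to the core so that each core row sums to zero, and complete the matrix by Hermitian symmetry. The input of a core neuron is then
$$h_l=\sum_{j\in\text{core}}w^\circ_{lj}(s_j-1)+(\text{total supplied to }l\text{ by the switches that are on}).\tag{16}$$
If $\Lambda_2$ is chosen last and is large enough, all neurons outside the core satisfy (2).

**Banks.** Label the blocks by distinct strings of $\lceil\log g\rceil$ binary digits, and let $Y=Z\cup\{z^{1/2}\}$. A *bank* contains the following switches.

- For each digit position, digit value, column $x$, and $y\in Y$, one switch supplies $y$ to the neurons $(\beta,x)$ whose block label has that digit.
- For each terminal and each $y\in Y$, one switch supplies $y$ to that terminal.
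- For each block, one switch supplies $2K$ to all its neurons.

Let $y\in Y^{\text{core}}$ equal $1$ outside two blocks and the terminals. Choose a digit position at which these two blocks differ. Using that position and the terminal switches, supply exactly $y$ to the two blocks and the terminals. Also turn on the $2K$-switch of every other block. Neurons in those other blocks receive a total within distance one of $2K$. This total lies in $S(1)$, because $2K\sin(\pi/K)\ge4$.

Call this *setting the bank to $y$*. It supplies exactly $z^{1/2}$ where $y_l=z^{1/2}$, and a value in $S(y_l)$ everywhere else.

We use two banks. The supplies of bank I are multiplied by $\Lambda$, and those of bank II by $\Lambda\Lambda_1$. For each of the four possible pairs $(\epsilon,J)$ we add three more switches $F_1,F_2,F_3$, whose supplies are specified below.

The terminals, all switches, and two reference neurons together number
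$$8(K+1)b\lceil\log g\rceil+(4K+9)g+26\le18K(b\log g+g).$$
Thus (5) provides enough neurons.

**Patterns.** Fix a probe. Let $y^f$ equal $z^{1/2}$ on $T$ and $f$ elsewhere. Let $y^1$ equal $z^{1/2}$ on $T$ and $1$ elsewhere. Put $\sigma_{+1}=z$ and $\sigma_{-1}=1$. Table II defines four patterns $s^1,\dots,s^4$, using the three switches associated with this probe's pair $(\epsilon,J)$. The other nine such switches are off.

**TABLE II. THE FOUR PATTERNS OF A PROBE**

| $\nu$ | Core outside $T$ | $T$ | Bank I | Bank II | Also on |
|---|---|---|---|---|---|
| 1 | $f$ | $\sigma_\epsilon$ | $y^f$ | off | $F_1,F_2$ |
| 2 | $1$ | $\sigma_{-\epsilon}$ | $y^f$ | $y^1$ | $F_1,F_2,F_3$ |
| 3 | $1$ | $\sigma_\epsilon$ | $y^1$ | $y^1$ | $F_1,F_3$ |
| 4 | $1$ | $\sigma_{-\epsilon}$ | $y^1$ | off | $F_1$ |

For $i\in T$, the banks contribute nothing to $\mathrm{Re}(\bar\delta h_i)$. The core contributes
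$$\gamma_\nu=t_i(W^\circ)\,\mathbf 1[\nu=1]+J\,\mathbf 1[T\text{ is in state }z\text{ in }s^\nu].$$
By (14), the numbers $\kappa_\nu=\epsilon(-1)^{\nu-1}-\gamma_\nu$ depend only on $(\epsilon,J)$ and $\nu$, and
$$\kappa_1-\kappa_2+\kappa_3-\kappa_4=0.$$
Let $F_1,F_2,F_3$ supply to every core neuron $\delta/|\delta|^2$ times $\kappa_4$, $\kappa_1-\kappa_4$, and $\kappa_3-\kappa_4$, respectively. Their contribution to $\mathrm{Re}(\bar\delta h_i)$ in pattern $\nu$ is $\kappa_\nu$. Consequently,
$$\mathrm{Re}(\bar\delta h_i(s^\nu))=\epsilon(-1)^{\nu-1}\qquad(i\in T).\tag{17}$$

Choose $\Lambda_1$ so large that bank II determines the sector of the combined bank supply outside $T$ in every pattern $s^2$. Then choose $\Lambda$ so large that the banks dominate all other terms of (16). Every core neuron outside $T$ now satisfies (2). The input of each $i\in T$ has phase close to that of $z^{1/2}$, and (17) places it in the sector of its prescribed state. Only finitely many patterns occur, so the same constants serve all of them. The set is therefore storable.

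**Necessity.** Let $W$ be any matrix storing these patterns. For $i\in T$, condition (2) gives
$$\epsilon(-1)^{\nu-1}\mathrm{Re}(\bar\delta h_i(s^\nu))>0,\qquad\nu=1,\dots,4.$$
By Table II, the vector $s^1-s^2+s^3-s^4$ vanishes outside the core. It equals $2\epsilon\delta$ on $T$ and $f-1$ on the rest of the core. Adding the four inequalities and using $w_{ii}=0$ gives (15). ∎

### C. The Chain

Order the block neurons as
$$(1,1),(2,1),\dots,(g,1),(1,2),\dots,(g,b),$$
and write $i^+$ for the successor of $i$. For $i\in B_\beta$, put $k(i)=\max(1,\beta-2)$. Define
$$X_{i,k}=|\delta|^2\,\mathrm{Re}\,w_{i\rho_k},\qquad Y_i=|\delta|^2\,\mathrm{Re}\,w_{ii^+},\qquad\ell_{i,k}(v)=\mathrm{Re}\Big[\bar\delta\sum_{x=1}^bw_{i,(k,x)}v(x)\Big].$$
For Hermitian $W$, we also have $Y_i=|\delta|^2\,\mathrm{Re}\,w_{i^+i}$. This identity is where symmetry enters the lower bound.

Take the vectors of Lemma 1, with their entries numbered $1,\dots,b$. For $r\ge1$, choose $\epsilon_r=\pm1$ with $\epsilon_rc_r\le0$. We use the following probes, in which all unspecified entries of $f$ equal $1$.

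1. For the first neuron $i_1$: $T=\{i_1\}$, $f=z$ at $\rho_1$, and $\epsilon=+1$.
2. For each $i\in B_\beta$: $T=\{i\}$, $f=z$ on $B_\beta\setminus\{i\}$, and $\epsilon=-1$.
3. For each pair $(\beta,k)$ with $2\le k\le\beta-2$, the following probes with $T=B_\beta$:
   - $f=1+v_0$ on $B_k$, $f=z$ at $\rho_{k-1}$, and $\epsilon=-1$;
   - $f=1+v_r$ on $B_k$ and $\epsilon=\epsilon_r$, for each $r\ge1$;
   - $f=1+v^*$ on $B_k$, $f=z$ at $\rho_k$, and $\epsilon=+1$.
4. For each $i$ having a successor, two probes:
   - $T=\{i\}$, $f=z$ at $\rho_{k(i)}$ and at $i^+$, and $\epsilon=-1$;
   - $T=\{i^+\}$, $f=z$ at $\rho_1$ and at $i$, and $\epsilon=+1$.

Their number is at most
$$3gb+(eb+1)(g-2)(g-3)/2\le\tfrac32g^2b.$$

**A matrix satisfying (14).** Give every pair of neurons within a block the weight $-4/((b-1)|\delta|^2)$. Then probes of type 2 satisfy (14), and probes of type 3 have $J=-4$. Probes with a single tested neuron have $J=0$.

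Set $X_{i_1,1}=4$ and process the neurons in order. Suppose $X_{i,1}$ has been set. For $k=2,\dots,k(i)$, choose the weights from $B_k$ to $i$ so that
$$\ell_{i,k}(v_0)=-12-X_{i,k-1},\qquad\ell_{i,k}(v_r)=12\epsilon_r\quad(r\ge1).$$
This is possible because the $v_r$ form a basis and every real-linear functional on $E^b$ has the form $\ell_{i,k}$. After each such choice, set $X_{i,k}=12-\ell_{i,k}(v^*)$. If $i$ has a successor, finish by setting
$$Y_i=-4-X_{i,k(i)},\qquad X_{i^+,1}=4-Y_i .$$

No pair of neurons is assigned twice. Indeed, a pair $\{i,i^+\}$ joins consecutive blocks or joins $B_g$ to $B_1$, whereas type 3 uses only $2\le k\le\beta-2$. Take the terminal and successor weights real, complete the matrix by Hermitian symmetry, and set all remaining weights to zero. This defines $W^\circ$ and verifies (14) for every probe. Lemma 2 now provides a storable set $P$ of at most $6g^2b$ patterns.

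**The forced growth.** Let $W$ be any Hermitian matrix storing $P$, and apply (15).

Type 1 gives $X_{i_1,1}>0$.

Type 2 gives $\sum_{j\in B_\beta\setminus\{i\}}\mathrm{Re}\,w_{ij}<0$ for every $i\in B_\beta$. Thus $J_i(W)<0$ in every probe of type 3, and these probes give
$$-\ell_{i,k}(v_0)>X_{i,k-1},\qquad c_r\ell_{i,k}(v_r)\le0,\qquad X_{i,k}>-\ell_{i,k}(v^*).$$
By (8),
$$X_{i,k}>H\,X_{i,k-1}\qquad(2\le k\le k(i)).\tag{18}$$

Type 4 gives $X_{i,k(i)}+Y_i<0$ and, by symmetry of the weights, $X_{i^+,1}+Y_i>0$. Hence
$$X_{i^+,1}>X_{i,k(i)}.\tag{19}$$

Inequalities (18) and (19) form a single chain. It starts at the positive number $X_{i_1,1}$ and ends at $X_{i,k(i)}$ for the last neuron $i$. It contains
$$R=b\sum_{\beta=4}^g(\beta-3)=\frac{b(g-2)(g-3)}2$$
steps of the form (18). The ratio of its ends is therefore at least $H^R$, and $H^R\ge\Gamma$ by (7) and (8). This proves (6) and completes the proof of Theorem 2. ∎
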